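# Cross-Fitted Representations in Hyperbolic Weighted Regression: Minimax Rates and the Number of Folds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned representation is often cross-fitted, so that no response helps to construct its own coordinates. For Lorentz hyperbolic weighted regression, existing theory bounds the effect of coordinate errors of size $\delta$ at bandwidth $h$ by $\delta/h$. We determine how far this can be improved when the first stage is arbitrary but has no side information about the regression errors. With $K$ folds, dimension $d\ge2$, and coefficient fields of Hölder smoothness $s>1$, local regression attains the pointwise rate

$$
n^{-s/(2s+d)}+\delta+\min\{\delta^{s/(s+1)},\,(K\delta^2/n)^{s/(2s+d+2)}\}.
$$

For polynomially small $\delta$, no estimator based on the cross-fitted coordinates improves this rate by more than a logarithmic factor. The factor is absent when $K$ is polynomially smaller than $n\delta^{d/(s+1)}$ and, for logistic errors, when it is polynomially larger. The lower bound uses a first stage that knows the folds and merely selects one of two fixed feature maps. For $d=s=2$, the oracle rate is attainable in the worst case exactly when $\delta=O(n^{-1/3})$ if $K\le n^{1/3}$, but exactly when $\delta=O(n^{-1/2})$ under leave-one-out fitting. In practice, an unrestricted first stage should be paired with few folds.

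## 1 Introduction

Local regression borrows information from similar observations, and similarity is often learned from the sample itself. A standard precaution is to compute each observation's coordinates without its response. This precaution does not say how many folds to use. Many folds are tempting because they leave more data for learning the representation.

Yüzbaşı and Küçükarslan Yüzbaşı [1] study the varying-coefficient model

$$
Y_i=x_i^\top\beta(Z_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $x_i\in\mathbb R^p$ and $Z_i$ lies in hyperbolic space $\mathbb H^d_\kappa$. Their Lorentz hyperbolic weighted regression (LHWR) estimates $\beta(z)$ by least squares with geodesic kernel weights. Their Assumption 3 keeps each observation's response error out of its own estimated distance. Their Theorem 5 then shows that distance errors of size $\delta$ change the estimate by $O_p(\delta/h)$. In two dimensions, at the optimal bandwidth, this yields oracle behaviour only for $\delta=o(n^{-1/2})$.

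The proof of that bound does not use the exclusion of the response. We ask what the exclusion is worth. With few folds, it removes the factor $1/h$. With very many folds, it can be worth nothing, whatever second-stage method is used. Between these cases the number of folds enters the minimax rate as a power.

The problem belongs to regression with generated covariates. Mammen, Rothe and Schienle [2] obtain expansions under complexity restrictions on the first stage. Wu et al. [3] give upper bounds for a first stage fitted on a separate sample, and leave minimax lower bounds open in their model, which differs from ours. Gjorgjevski et al. [4] treat local averaging with estimated distances. Chao and Dobriban [5] give minimax bounds under Wasserstein contamination, where a perturbation may depend on the observation it perturbs. We know of no earlier minimax bound for regression on cross-fitted covariates that depends on the number of folds.

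Dependence between folds is familiar in cross-validation. Blum, Kalai and Langford [6] compare $K$-fold error with hold-out error. Nachum, Urbanke and Weinberger [7, 8] and Du et al. [9] determine how large the covariance between folds can be, and [9] uses learners based on products of labels. Prokhorenkova et al. [10] observe that leave-one-out target encoding leaks responses. These results concern particular statistics. A lower bound for every estimator needs more: the leak must imitate the joint law of the entire observed sample under a different coefficient field. That imitation is our main construction.

Sections 2 and 3 describe the representations and estimators. Section 4 states the bounds, and Section 5 turns them into a rule for choosing the number of folds. Appendices A–D contain the proofs.

## 2 From Training Sets to Representations

### 2.1 The regression model

Fix $d\ge2$, $\kappa<0$, $p\ge1$, $s>1$, and a known target $z$. Write $d_\kappa$ for geodesic distance and $\mathbb B$ for the geodesic ball of radius one about $z$. Tangent spaces are identified with $\mathbb R^d$. Constants $c,C$ never depend on $n$, $\delta$, $h$, or the number of folds.

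**Assumption 1 (Local regularity).** The triples $(Y_i,x_i,Z_i)$ are independent and identically distributed, and satisfy (1) with $\mathbb E(\varepsilon_i\mid x_i,Z_i)=0$. For a fixed constant $L$, the following hold on $\mathbb B$.

1. The density $f$ of $Z_i$ with respect to volume is at most $L$, and $Q(q)=f(q)\mathbb E(x_ix_i^\top\mid Z_i=q)\succeq L^{-1}I_p$.
2. The conditional means of $\|x_i\|^4$ and $\varepsilon_i^2\|x_i\|^2$, given $Z_i=q$, are at most $L$.
3. The map $\beta\circ\exp_z$ and its derivatives through order $\lceil s\rceil-1$ are bounded in norm by $L$. The highest derivatives are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

The lower bounds use two *reference designs*. In both, $Z_i$ is uniform on $\mathbb B$, and $x_i$ consists of an intercept and $p-1$ independent fair signs, independent of $Z_i$. The errors are independent of $(x_i,Z_i)$ and are standard normal in one design and standard logistic in the other. We take $L$ large enough to include both.

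### 2.2 How responses enter the coordinates

Let $\mathcal D$ be the σ-field generated by all $(x_i,Z_i)$ and by any auxiliary variables independent of the sample. Fix training sets $\mathcal T_i\subseteq\{1,\dots,n\}\setminus\{i\}$.

**Assumption 2 (Cross-fitted representation).** Each $\widehat Z_i$ is measurable with respect to $\mathcal D$ and $(Y_j)_{j\in\mathcal T_i}$, and $\max_i d_\kappa(\widehat Z_i,Z_i)\le\delta$.

The second stage observes $(Y_i,x_i,\widehat Z_i)_{i\le n}$ and the training sets. The assumption excludes side information about the errors, which would create the separate index bias studied in [2, 3].

Define the *overlap number* $\omega$ as the largest size of a set $A$ such that $j\in\mathcal T_i$ for all distinct $i,j\in A$. External representations have $\omega=1$, as do representations trained only on earlier observations. In $K$-fold cross-fitting, fixed folds $I_1,\dots,I_K$ have sizes differing by at most one, and $\mathcal T_i$ is the complement of the fold containing $i$. Then $\omega=K$. Leave-one-out fitting is the case $K=n$.

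## 3 The Local Estimators

Let $\mathcal K(t)=(1-t^2)^2\mathbf 1(t<1)$ be the bisquare kernel, and put

$$
\xi_i=\log_z(Z_i)/h,\qquad \widehat\xi_i=\log_z(\widehat Z_i)/h .
$$

For a vector $P$ of monomials on $\mathbb R^d$ whose first entry is one, minimize

$$
\sum_i\mathcal K(\|\widehat\xi_i\|)\,\bigl[Y_i-\{P(\widehat\xi_i)\otimes x_i\}^\top\vartheta\bigr]^2 \tag{2}
$$

and retain the first $p$ entries of $\vartheta$. With $P=1$, this is the LHWR estimator $\widehat\beta^E_h(z)$. Its oracle version $\widehat\beta^O_h(z)$ uses $\xi_i$.

For risk bounds, let $P$ contain all monomials of degree below $s$, and let $\widetilde\beta_h(z)$ be the resulting estimate projected onto the ball of radius $L$. It is set to zero when the local design is singular.

## 4 What Cross-Fitting Can and Cannot Guarantee

### 4.1 Attainable accuracy

**Theorem 1 (Cross-fitted perturbation).** Under Assumptions 1 and 2, if $h\to0$, $nh^d\to\infty$, and $\delta=o(h)$, then

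$$
\widehat\beta_h^E(z)-\widehat\beta_h^O(z)
=O_p\!\left[\delta+\frac{\delta}{h}\min\Bigl\{1,\Bigl(\frac{\omega}{nh^d}\Bigr)^{1/2}\Bigr\}\right]. \tag{3}
$$

The first term in (3) comes from evaluating the field at displaced points. The second comes from responses that influence one another's weights. It reaches the bound $\delta/h$ of [1] when $\omega$ is comparable to the local sample size.

**Theorem 2 (Upper bound).** Let $\delta\to0$, and set

$$
r_n=n^{-s/(2s+d)}+\delta+\min\{\delta^{s/(s+1)},(\omega\delta^2/n)^{s/(2s+d+2)}\},\qquad h=r_n^{1/s}. \tag{4}
$$

Uniformly under Assumptions 1 and 2, for all large $n$,

$$
\mathbb E\|\widetilde\beta_h(z)-\beta(z)\|^2\le Cr_n^2 .
$$

If $s\le2$ and $Q$ is $L$-Lipschitz on $\mathbb B$, the same bound holds with $P=1$, that is, for projected LHWR.

The proof also gives the rate $n^{-s/(2s+d)}+\delta^{s/(s+1)}$ when the coordinates may depend on all responses. Any benefit from cross-fitting therefore lies in the second entry of the minimum in (4).

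### 4.2 A lower bound for every second stage

Define

$$
\ell_n=\log\bigl(e+n\delta^{(2s+d)/(s+1)}\bigr),\qquad m_n=\frac nK\,\delta^{d/(s+1)},
$$

$$
h_*=\min\bigl\{(\delta^2/\ell_n)^{1/(2s+2)},\ (K\delta^2/n)^{1/(2s+d+2)}\bigr\}. \tag{5}
$$

Here $m_n$ is the order of the number of observations from one fold in a ball of radius $\delta^{1/(s+1)}$.

**Theorem 3 (Minimax lower bound).** Suppose $2\le K\le n$ and $\delta^{2-2/s}\log n\to0$. For either reference design and all large $n$,

$$
\inf_{\widehat\beta}\ \sup\ \Pr\Bigl\{\|\widehat\beta-\beta(z)\|\ge c\bigl(n^{-s/(2s+d)}+\delta+h_*^s\bigr)\Bigr\}\ge\frac14 . \tag{6}
$$

The infimum is over all second-stage estimators. The supremum is over fields satisfying Assumption 1 and $K$-fold representations satisfying Assumption 2. For logistic errors, if $m_n\le n^{-\gamma}$ for a fixed $\gamma>0$, then $\ell_n$ may be replaced by one in (5), with $c$ depending on $\gamma$.

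The orders in (4) and (6) differ by at most $\ell_n^{s/(2s+2)}$. They agree whenever $m_n\ge\ell_n^{(2s+d+2)/(2s+2)}$, because the second entry of (5) is then the smaller. For logistic errors they also agree when $m_n\le n^{-\gamma}$. This case includes leave-one-out fitting with polynomially small $\delta$, which thus has the same minimax rate as fitting with no sample splitting.

The term $h_*^s$ does not require a rich class of representations.

**Proposition 1 (Two feature maps suffice).** Under the conditions of Theorem 3, suppose that $h_*^s\ge\delta$ and $nh_*^{2s+d}\ge C_0$ for a sufficiently large constant $C_0$. For all large $n$, there exist:

- independent, identically distributed features $W_i$, each consisting of $Z_i$ and independent auxiliary noise;
- two fixed maps $\psi_0,\psi_1$ with $d_\kappa\{\psi_j(W_i),Z_i\}\le\delta$;
- a deterministic rule that selects $j(k)\in\{0,1\}$ from $(W_i,Y_i)_{i\notin I_k}$;
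- two fields $\beta_+,\beta_-$ satisfying Assumption 1.

With $\widehat Z_i=\psi_{j(k)}(W_i)$ for $i\in I_k$, every second-stage estimator has error at least $ch_*^s$, with probability at least $1/4$, under one of the two fields.

The maps and the rule are the same under both fields, so they may be disclosed to the analyst.

Now suppose that one of the two maps is instead selected from the full sample and applied to every observation. The squared error of $\widetilde\beta_h(z)$ is at most the sum of the squared errors for two external representations. Theorem 2 with $\omega=1$, together with Corollary 1(c) below, bounds the resulting rate by $n^{-s/(2s+d)}+\delta$. In this example, cross-fitting itself causes the loss of accuracy.

The proof has three parts. A small, slightly biased rotation of the locations can make $\beta_-$ look like $\beta_+$. One bit per fold suffices to produce the required bias. Finally, with probability one half, every fold recovers its own bit from the parity of the other folds' bits.

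## 5 Choosing the Number of Folds

Let $h_0=n^{-1/(2s+d)}$, so that the oracle rate is $h_0^s$, and put

$$
\delta_*=\min\bigl\{h_0^s,\ \max(h_0^{s+1},\,h_0K^{-1/2})\bigr\}. \tag{7}
$$

**Corollary 1 (Oracle threshold).** Consider $K$-fold cross-fitting, $2\le K\le n$, under Assumptions 1 and 2.

(a) If $\delta=O(\delta_*)$, the oracle rate is attained uniformly. If $\delta=o(\delta_*)$, then $\sqrt{nh_0^d}\,\{\widehat\beta^E_{h_0}(z)-\widehat\beta^O_{h_0}(z)\}\to_p0$.

(b) If $\delta/\delta_*\to\infty$, no second-stage estimator attains the oracle rate uniformly, even for the Gaussian reference design.

(c) For $\delta\le1$ and any overlap number $\omega\le n^{(2s-2)/(2s+d)}$, we have $r_n\asymp h_0^s+\delta$.

The threshold (7) has no logarithmic gap for any $K$. When $s=2$, part (a) transfers the oracle normal limit of [1, Theorem 3] to the cross-fitted estimator, under that theorem's conditions. Table 1 gives the threshold for the hyperbolic plane.

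**Table 1.** Largest order of coordinate error compatible with the oracle rate, for $d=s=2$.

| Number of folds | Threshold $\delta_*$ |
|---|---|
| $K\le n^{1/3}$ | $n^{-1/3}$ |
| $n^{1/3}\le K\le n^{2/3}$ | $n^{-1/6}K^{-1/2}$ |
| $n^{2/3}\le K\le n$ | $n^{-1/2}$ |

The requirement $\delta=o(n^{-1/2})$ from [1] therefore has the correct order for leave-one-out fitting. It is too strict by a factor $n^{1/6}$ for five or ten folds.

As an illustration, keep $d=s=2$, and take $\delta=n^{-1/3}$, $K\asymp n^b$, and logistic errors. The minimax rate is $n^{-1/3}$ for $b\le1/3$. It is $n^{-(5-3b)/12}$ for $1/3<b<7/9$, and $n^{-2/9}$ for $b>7/9$. The accuracy of the coordinates is the same in all three cases.

## 6 Discussion

The lower bound is a worst-case statement. It shows that accuracy and exclusion of the own response do not justify oracle inference on their own. It does not show that a particular stable embedding algorithm behaves badly.

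The rule in Proposition 1 uses the division of its training data into folds. It is permutation invariant when $K=n$. For smaller $K$, we do not prove the same bound for the fold-blind learners of [9]. The bound also concerns a second stage that receives only the estimated coordinates. An analyst who can refit the representation with fewer folds, at the same accuracy, can avoid the loss.

A logarithmic gap in the rate remains near $m_n=1$ and, for Gaussian errors, for smaller $m_n$. The bandwidth in Theorem 2 uses $s$ and $\delta$, and adaptation is not addressed. Curvature affects only constants, since all the arguments are local.

## 7 Conclusion

The guarantee for a cross-fitted representation depends on both its accuracy and its number of folds. Up to $n^{(2s-2)/(2s+d)}$ folds are as good, in order, as an external representation of the same accuracy. Beyond that range the coordinates can carry a false signal that no second stage can reliably distinguish from a real one.

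## Appendix A. Proofs of the Upper Bounds

The first lemma counts interactions in the Hoeffding decomposition [11], as is done for cross-validation in [9].

**Lemma A.1 (Overlap inequality).** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent. Let $G_i$ be a square-integrable vector function of $(\varepsilon_j)_{j\in\mathcal T_i\cup\{i\}}$ with $\mathbb E(G_i\mid\varepsilon_j,\,j\ne i)=0$. Then

$$
\mathbb E\Bigl\|\sum_iG_i\Bigr\|^2\le\omega\sum_i\mathbb E\|G_i\|^2 .
$$

*Proof.* Write the Hoeffding decomposition as $G_i=\sum_AG_{i,A}$. Components indexed by different sets are orthogonal, and $G_{i,A}=0$ unless $i\in A\subseteq\mathcal T_i\cup\{i\}$. For fixed $A$, any two indices with nonzero components belong to each other's training sets. There are consequently at most $\omega$ such indices. Apply Cauchy–Schwarz for each $A$ and sum. ∎

Write $N=nh^d$, $\rho=\delta/h$, and $\mathbb I_i=\mathbf 1\{\|\xi_i\|\le2\}$. We may assume that $N\ge1$ and that $h$ and $\rho$ are small.

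The map $\log_z$ is 1-Lipschitz [1, Lemma A.1], so $\|\widehat\xi_i-\xi_i\|\le\rho$. Every fixed Lipschitz function $\Phi$ vanishing outside the unit ball therefore satisfies

$$
\|\Phi(\widehat\xi_i)-\Phi(\xi_i)\|\le C\rho\,\mathbb I_i. \tag{A.1}
$$

This applies to $\Psi(\xi)=\mathcal K(\|\xi\|)P(\xi)$ and to $\Psi P^\top$.

Let $\Gamma^E$ be the Gram matrix of (2) divided by $N$, and let $\Gamma^O$ be its oracle version. The volume Jacobian in normal coordinates is radial, at least one, and bounded on the unit ball. Assumption 1 thus gives $\mathbb E\Gamma^O\succeq4c_*I$ for some $c_*>0$. By Chebyshev's inequality, for a suitable $C_*$ the event

$$
\mathcal E=\Bigl\{\Gamma^O\succeq2c_*I,\quad N^{-1}\sum_i\mathbb I_i\|x_i\|^2\le C_*\Bigr\}
$$

has probability at least $1-C/N$. On $\mathcal E$, (A.1) gives $\Gamma^E\succeq c_*I$ for small $\rho$.

The oracle noise term $N^{-1}\sum_i\Psi(\xi_i)\otimes x_i\varepsilon_i$ has second moment at most $C/N$. Its perturbation

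$$
\Delta=N^{-1}\sum_i\{\Psi(\widehat\xi_i)-\Psi(\xi_i)\}\otimes x_i\varepsilon_i
$$

satisfies

$$
\mathbb E\|\Delta\|^2\le C\rho^2\min(1,\omega/N). \tag{A.2}
$$

Indeed, (A.1) gives $\|\Delta\|\le C\rho N^{-1}\sum_i\mathbb I_i\|x_i\||\varepsilon_i|$. This proves the bound $C\rho^2$ without any restriction on the use of responses. For the bound $C\rho^2\omega/N$, apply Lemma A.1 conditionally on $\mathcal D$, and then use (A.1).

*Proof of Theorem 1.* Take $P=1$, and denote the oracle and estimated weights by $w_i$ and $\widehat w_i$. Since $\beta$ is Lipschitz, the preceding bounds give $\widehat\beta_h^O(z)-\beta(z)=O_p(h+N^{-1/2})$. Subtracting the normal equations yields

$$
\Gamma^E\{\widehat\beta^E_h(z)-\widehat\beta^O_h(z)\}
=\Delta+N^{-1}\sum_i(\widehat w_i-w_i)x_ix_i^\top\{\beta(Z_i)-\widehat\beta^O_h(z)\}.
$$

By (A.1), the last term is $O_p\{\rho(h+N^{-1/2})\}$. Now use (A.2), $\rho h=\delta$, and $\omega\ge1$. ∎

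*Proof of Theorem 2.* The chosen bandwidth satisfies $h\to0$, $N^{-1}\le h^{2s}$, and $\rho\le\delta^{1-1/s}\to0$.

Whenever $\|\widehat\xi_i\|<1$, the Taylor polynomial of $\beta\circ\exp_z$, evaluated at $h\widehat\xi_i$, differs from $\beta(Z_i)$ by at most $C(h^s+\delta)$. The fit (2) reproduces this polynomial. On $\mathcal E$, its error is therefore at most $C(h^s+\delta)$ plus a constant times the norms of the two noise terms. Off $\mathcal E$, projection bounds the error by $2L$. Hence

$$
\mathbb E\|\widetilde\beta_h(z)-\beta(z)\|^2\le C\{h^{2s}+\delta^2+N^{-1}+\rho^2\min(1,\omega/N)\}. \tag{A.3}
$$

By (4), either $h^{s+1}\ge\delta$ or $h^{2s+d+2}\ge\omega\delta^2/n$. In both cases the last term is at most $h^{2s}=r_n^2$.

For $P=1$ and $s\le2$, the bias score is $N^{-1}\sum_i\widehat w_ix_ix_i^\top\{\beta(Z_i)-\beta(z)\}$. On $\mathcal E$ it differs from its oracle version by at most $C\rho h=C\delta$. The oracle version has variance $O(h^2/N)$. Its mean is $O(h^s)$, because $Q$ is Lipschitz and the linear Taylor term integrates to zero against the radial kernel and Jacobian. Thus (A.3) holds again. ∎

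## Appendix B. Imitating a Product Law with One Bit

We use the Hellinger distance $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. Its square is subadditive over products, and $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$ [12, Chapter 2].

The likelihood ratio of a product of small tilts is not bounded uniformly in the number of factors. The next lemma replaces it by a bounded ratio with almost the same observable effect. The error must be very small, because it will be summed over all folds.

**Lemma B.1 (Bounded tilting).** Let $(X_i,\eta_i)$, $1\le i\le t$, be independent pairs under $\mathbb P$, with $\eta_i$ a fair sign independent of $X_i$. Let $O_i$ be a function of $(X_i,\eta_i)$, and put

$$
u_i=\eta_i\sigma_i(X_i),\qquad v_i=\mathbb E(u_i\mid O_i).
$$

Suppose that constants $\theta_i$ and $M\ge1$ satisfy

$$
|u_i|\le\theta_i,\qquad |v_i|\le\theta_i/M,\qquad\sum_i\theta_i^2\le64^{-2}.
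$$

Then there is a function $\mathcal L(X,\eta)\in[1/2,3/2]$ with $\mathbb E(\mathcal L\mid X)=1$ such that the laws of $O=(O_1,\dots,O_t)$ under $\mathcal L\,d\mathbb P$ and under $\prod_i(1+v_i)\,d\mathbb P$ are within total variation distance $5e^{-2M^2}$.

*Proof.* Put $V_i=\prod_{j\le i}(1+v_j)$, with $V_0=1$. Starting from $S_0=0$, define recursively

$$
A_i=\mathbf 1\Bigl\{\max_{j\le i}|S_j|\le\tfrac14\Bigr\},\qquad \pi_i=\mathbb E(A_i\mid O_1,\dots,O_i),
$$

$$
\lambda_i=\frac{\min(V_{i-1},2)}{\max(\pi_{i-1},1/2)},\qquad S_i=S_{i-1}+\lambda_iu_i .
$$

The multiplier $\lambda_i\in[0,4]$ is a function of $O_1,\dots,O_{i-1}$. Set

$$
\mathcal L=1+\sum_iA_{i-1}\lambda_iu_i .
$$

Then $\mathcal L-1$ is the process $S$ stopped on first leaving $[-1/4,1/4]$, so $|\mathcal L-1|\le1/4+1/16$. Each $\eta_i$ is independent of $X$ and of the earlier signs, so $\mathbb E(\mathcal L\mid X)=1$.

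Given $O$, the pairs are independent, and the law of pair $i$ depends only on $O_i$. Therefore $\mathbb E(A_i\mid O)=\pi_i$ and

$$
\mathbb E(\mathcal L\mid O)=1+\sum_i\lambda_i\pi_{i-1}v_i. \tag{B.1}
$$

Consider the $O$-measurable event

$$
\mathcal G=\Bigl\{\max_i\Bigl|\sum_{j\le i}\lambda_jv_j\Bigr|\le\tfrac18,\quad \max_i\sum_{j\le i}v_j\le\tfrac12\Bigr\}.
$$

Both sums are martingales. The squared bounds on their increments sum to at most $1/(256M^2)$ and $1/(4096M^2)$, respectively. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le3e^{-2M^2}$.

Conditionally on $O$, the variables $\lambda_j(u_j-v_j)$ are independent and centred. Their variances sum to at most $1/256$. Kolmogorov's inequality gives

$$
\mathbb P\Bigl\{\max_i\Bigl|\sum_{j\le i}\lambda_j(u_j-v_j)\Bigr|>\tfrac18\Bigm|O\Bigr\}\le\tfrac14 .
$$

On $\mathcal G$ we thus have $\pi_i\ge3/4$ and $V_i\le e^{1/2}<2$ for every $i$. Neither truncation in $\lambda_i$ is active there, so $\lambda_i\pi_{i-1}=V_{i-1}$. Equation (B.1) telescopes to $\mathbb E(\mathcal L\mid O)=V_t$ on $\mathcal G$.

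Finally, $V_t\ge0$ and $\mathbb EV_t=1$. The total variation distance is

$$
\mathbb E\{\mathbb E(\mathcal L\mid O)-V_t\}_+\le\tfrac32\,\mathbb P(\mathcal G^c)\le5e^{-2M^2}.\qquad∎
$$

A bounded density can be produced by choosing between two samples. A related device is used in online thinning [13]. We need a version in which the choice is independent of the selected sample.

**Lemma B.2 (One-bit selection).** Let $\eta^0,\eta^1$ be independent uniform vectors in $\{-1,1\}^t$, independent of $X$. Suppose $\mathcal L\in[1/2,3/2]$ and $\mathbb E\{\mathcal L(X,\eta^0)\mid X\}=1$. Given $(X,\eta^0,\eta^1)$, choose $b=0$ with probability

$$
\tfrac12\{1+\mathcal L(X,\eta^0)-\mathcal L(X,\eta^1)\},
$$

and otherwise choose $b=1$. Then $(X,\eta^b)$ has density $\mathcal L$ with respect to the law of $(X,\eta^0)$. Moreover, $b$ is a fair bit independent of $(X,\eta^b)$.

*Proof.* Averaging over the unselected vector gives

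$$
\Pr(b=j,\ \eta^b=e\mid X)=\tfrac12\,2^{-t}\mathcal L(X,e)
$$

for $j=0,1$ and every sign vector $e$. Both statements follow. ∎

## Appendix C. Proofs of the Lower Bounds

All fields below vanish except in their intercept coordinate. The other covariates are then independent of everything else and can be omitted.

Let $\nu$ be the uniform law on $\mathbb B$ and $\varphi$ the error density. Put $\tau(y)=1+|y|$ for normal errors and $\tau(y)=1$ for logistic errors. In both cases,

$$
|(\log\varphi)'(y+t)|\le\tau(y)\qquad(|t|\le1). \tag{C.1}
$$

### C.1 Proof of Proposition 1

Take $h=h_*$. Then $h\to0$ and $\delta\le h^s\le h$. Define

$$
a=c_1h^s,\qquad M=\lceil10h/\delta\rceil,\qquad\bar\Lambda=C_1\delta^2/h^{2s+2}.
$$

We will choose $C_1$ large, then $c_1$ small, and finally $C_0$ large. By (5),

$$
\bar\Lambda\ge C_1\max(\ell_n,\,nh^d/K),\qquad Ma\bar\Lambda^{1/2}\le11c_1C_1^{1/2}\le1/256, \tag{C.2}
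$$

where the last inequality is a condition on $c_1$.

**Step 1: Fields and feature maps.** Choose a point $o$ and a frame there such that $z=\exp_o(he_1)$. Let $B$ be the geodesic ball of radius $2h$ about $o$. Then $B\subset\mathbb B$ and $\nu(B)\asymp h^d$.

Fix a smooth function $\chi:[0,\infty)\to[0,1/2]$ that equals $1/2$ on $[0,1]$ and has compact support in $[0,2)$. Define

$$
g(q)=a\,\zeta_1\chi(\|\zeta\|),\qquad\zeta=\log_o(q)/h,\qquad\beta_\pm=(\pm g,0,\dots,0)^\top .
$$

Then $|g|\le a$, $g(z)=a/2$, and $\int g^2d\nu\asymp a^2h^d$. The changes of chart $\log_o\circ\exp_z$ have derivatives of each order bounded on the unit ball, uniformly in $o\in\mathbb B$. The Hölder norm of $g$ is therefore at most $Cc_1$, and Assumption 1 holds for small $c_1$.

Inside $B$, let $T$ be the rotation about $o$ through angle $\pi/M$ in the first two normal coordinates. Outside $B$, let $T$ be the identity. This map preserves $\nu$ and $B$, and $g\circ T^M=-g$. With $R=(-\kappa)^{-1/2}$ and $h$ small,

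$$
d_\kappa(Tq,q)\le R\sinh(2h/R)\,\pi/M\le3\pi h/M\le\delta .
$$

Let $W_i=(Z_i,\eta_i^0,\eta_i^1,U_i)$, where $\eta_i^0,\eta_i^1$ are fair signs and $U_i$ is uniform on $[0,1]$. These auxiliary variables are mutually independent and independent of the sample. The feature maps are

$$
\psi_j(W_i)=T^{(1+\eta_i^j)/2}Z_i,\qquad j=0,1.
$$

Each map either leaves the point in place or applies $T$ once.

**Step 2: A biased rotation reverses the signal.** Under $\beta_\pm$, the pair $X=(Z,Y)$ has density $f_\pm(q,y)=\varphi\{y\mp g(q)\}$ with respect to $\nu\otimes dy$. Let $T$ act on the first argument only. For an independent fair sign $\eta$, the observation $O=(T^{(1+\eta)/2}Z,Y)$ has density

$$
\bar f_\pm=\tfrac12(f_\pm+f_\pm\circ T^{-1}).
$$

Put

$$
D=f_+-f_-,\qquad F=\sum_{l=1}^{M-1}D\circ T^l,\qquad u=\eta\,F(X)/f_-(X).
$$

Since $D\circ T^M=-D$, telescoping gives $F\circ T^{-1}-F=D+D\circ T^{-1}$. For every bounded function $\Phi$, under $\beta_-$,

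$$
\mathbb E\{u\Phi(O)\}=\tfrac12\int F\,(\Phi\circ T-\Phi)=\tfrac12\int(F\circ T^{-1}-F)\,\Phi=\int(\bar f_+-\bar f_-)\,\Phi .
$$

Consequently,

$$
v:=\mathbb E(u\mid O)=\bar f_+(O)/\bar f_-(O)-1. \tag{C.3}
$$

Both $u$ and $v$ vanish when $Z\notin B$. If $a\tau(y)\le1/4$, then (C.1) gives, for every $q$,

$$
|D(q,y)|\le2a\tau(y)e^{2a\tau(y)}\inf_{|t|\le a}\varphi(y+t)\le4a\tau(y)\inf_{|t|\le a}\varphi(y+t).
$$

For such responses,

$$
|u|\le4Ma\tau(Y),\qquad|v|\le4a\tau(Y). \tag{C.4}
$$

**Step 3: Imitation within each fold.** Work under $\beta_-$, and call $(\mathbf 1_B(Z_i),Y_i)$ the *mark* of observation $i$. The mark is a function of $X_i$ and also a function of $O_i$. Conditioning on the marks therefore preserves the independence assumptions of Lemma B.1 and the identity (C.3). Also, $v_i$ has conditional mean zero given its mark. Thus the marks have the same law under $\bar f_+$ and $\bar f_-$, and $1+v_i$ is the conditional likelihood ratio.

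Define the load of fold $k$ by

$$
\Lambda_k=\sum_{i\in I_k}\tau(Y_i)^2\mathbf 1_B(Z_i).
$$

If $\Lambda_k\le\bar\Lambda$, then (C.2) shows that (C.4) applies to every observation of the fold that lies in $B$. Apply Lemma B.1 conditionally on the marks, with $\theta_i=4Ma\tau(Y_i)\mathbf 1_B(Z_i)$. This is allowed because

$$
\sum_{i\in I_k}\theta_i^2\le16M^2a^2\bar\Lambda\le64^{-2}.
$$

Call the resulting function $\mathcal L_k$. Its recursive definition is measurable in the marks. If $\Lambda_k>\bar\Lambda$, put $\mathcal L_k=1$.

Apply Lemma B.2 in each fold, using one of that fold's variables $U_i$ for randomization. This defines a bit $b_k$ as a fixed function of $(W_i,Y_i)_{i\in I_k}$. Introduce the auxiliary sample

$$
O^\circ=\bigl(\psi_{b_k}(W_i),Y_i\bigr)_{i\in I_k,\ k\le K}.
$$

This sample is not cross-fitted, since each fold uses its own bit. Let $\mathbb Q$ be its law under $\beta_-$, and let $\mathbb Q_+$ be the product law with density $\bar f_+$ in every coordinate. Both are products over folds.

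Given the marks, a fold with $\Lambda_k\le\bar\Lambda$ contributes at most $10e^{-2M^2}$ to the squared Hellinger distance. For the other folds, an observation in $B$ with $a\tau(Y_i)\le1/4$ contributes at most $16a^2\tau(Y_i)^2$, by (C.4). Any other observation in $B$ contributes at most $2\le32a^2\tau(Y_i)^2$. Observations outside $B$ contribute nothing. Averaging over the common law of the marks gives

$$
H^2(\mathbb Q,\mathbb Q_+)\le10Ke^{-2M^2}+32a^2\sum_k\mathbb E\{\Lambda_k\mathbf 1(\Lambda_k>\bar\Lambda)\}. \tag{C.5}
$$

The first term tends to zero, because $M\ge h/\delta\ge\delta^{-(1-1/s)}$ and hence $M^2/\log n\to\infty$.

For both error laws, $\mathbb E\{\tau(Y)^2e^{\tau(Y)^2/8}\mid Z\}\le C$. Independence gives

$$
\mathbb E(\Lambda_ke^{\Lambda_k/8})\le C|I_k|h^d\exp(C|I_k|h^d).
$$

Since $|I_k|\le2n/K$, the second term in (C.5) is at most

$$
Ca^2nh^d\exp(Cnh^d/K-\bar\Lambda/8)\le Cc_1^2\,nh^{2s+d}e^{-\ell_n}\le Cc_1^2 .
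$$

The first inequality uses (C.2) with $C_1$ large. The second uses $h\le\delta^{1/(s+1)}$ and the definition of $\ell_n$.

Suppose instead that the errors are logistic, $m_n\le n^{-\gamma}$, and $\ell_n$ is replaced by one. Then $\Lambda_k$ is binomial with mean at most $Cn^{-\gamma}$. For an integer $C_1\ge3/\gamma$,

$$
\Pr(\Lambda_k>\bar\Lambda)\le(Cn^{-\gamma})^{C_1}=O(n^{-3}).
$$

As $\Lambda_k\le|I_k|$, the second term in (C.5) tends to zero.

In either case, for small $c_1$ and large $n$,

$$
\mathrm{TV}(\mathbb Q,\mathbb Q_+)\le1/8. \tag{C.6}
$$

**Step 4: Recovering the bits from other folds.** Put

$$
\widehat b_k=\sum_{l\ne k}b_l\pmod2 .
$$

This is the classical parity strategy from hat-guessing games; see [14] for such games. On the event $\mathcal A=\{\sum_lb_l\text{ is even}\}$, we have $\widehat b_k=b_k$ for every $k$. Under $\beta_-$, Lemma B.2 and independence of the folds show that $\mathcal A$ has probability $1/2$ and is independent of $O^\circ$.

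The selection rule is

$$
j(k)=\begin{cases}0,&\text{if }\sum_{i\notin I_k}g(Z_i)Y_i>0,\\ \widehat b_k,&\text{otherwise.}\end{cases}
$$

It uses only observations outside fold $k$, so Assumption 2 holds.

Let $\mu=\int g^2d\nu$. Under $\beta_\pm$, each $g(Z_i)Y_i$ has mean $\pm\mu$ and variance at most $5\mu$. Every training set has at least $n/3$ observations. All $K$ training sums therefore have the sign of their mean, unless the centred total or one of the centred fold sums has absolute value at least $n\mu/6$. By Chebyshev's inequality and a union bound, the exceptional event has probability at most

$$
\epsilon=360/(n\mu).
$$

Since $n\mu\ge cc_1^2C_0$, we can choose $C_0$ so that $\epsilon\le1/24$.

**Step 5: The testing bound.** Let $\mathbb P_\pm$ be the laws of the observed, cross-fitted sample. Under $\beta_+$, outside the exceptional event, every fold uses $\psi_0$. Under $\beta_-$, on $\mathcal A$ and outside the exceptional event, the observed sample equals $O^\circ$. Hence every event $E$ satisfies

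$$
\mathbb P_+(E^c)\ge\mathbb Q_+(E^c)-\epsilon,\qquad\mathbb P_-(E)\ge\tfrac12\mathbb Q(E)-\epsilon .
$$

With (C.6), this gives

$$
2\mathbb P_-(E)+\mathbb P_+(E^c)\ge1-\tfrac18-3\epsilon\ge\tfrac34 .
$$

Take $E$ to be the event that the estimated intercept is nonnegative. At least one of the two probabilities is at least $1/4$. On the corresponding event, the estimation error is at least $g(z)=c_1h_*^s/2$. ∎

### C.2 Proof of Theorem 3

It suffices to prove the bound separately for the three terms in (6).

For the first term, take $\widehat Z_i=Z_i$ and the fields $\beta_\pm$ of Step 1 with $h=h_0$. Both error laws have finite Fisher information for location. The squared Hellinger distance between the two sample laws is therefore at most $Cn\int g^2d\nu\le Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$. Every estimator then has error at least $c_1h_0^s/2$ with probability at least $1/4$ under one of them.

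For the second term, use the coordinates of Step 1 with $h=1/4$, and put $g_0(q)=c_1\zeta_2\chi(\|\zeta\|)$. Let $T_0$ rotate $B$ through angle $c'\delta$ and fix its complement, with $c'$ small enough that no point moves more than $\delta$. Compare two models:

- the intercept field is $g_0$, and $\widehat Z_i=T_0Z_i$;
- the intercept field is $g_0\circ T_0^{-1}$, and $\widehat Z_i=Z_i$.

Both satisfy the assumptions for small $c_1$. They give the same observed law, because $T_0$ preserves $\nu$. Their values at $z$ differ by $(c_1/2)\sin(c'\delta)\ge c\delta$.

For the third term, apply Proposition 1 when $h_*^s\ge\delta$ and $nh_*^{2s+d}\ge C_0$. If either condition fails, then $h_*^s\le C(h_0^s+\delta)$, and the first two bounds suffice. ∎

## Appendix D. Proof of the Oracle Threshold

Put $t=\delta/h_0^{s+1}$ and $t'=\delta\sqrt K/h_0$. Equation (7) gives

$$
\delta/\delta_*=\max\{\delta/h_0^s,\ \min(t,t')\}.
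$$

Since $n=h_0^{-(2s+d)}$, we also have

$$
r_n/h_0^s=1+\delta/h_0^s+\min\{t^{s/(s+1)},\,(t')^{2s/(2s+d+2)}\}.
$$

The first statement of part (a) now follows from Theorem 2. At $h=h_0$, multiplying (3) by $\sqrt{nh_0^d}=h_0^{-s}$ gives $O_p(\delta/\delta_*)$, which proves the second.

For part (b), the class of representations increases with $\delta$. We may therefore replace $\delta$ by $\min(\delta,\delta_*\log n)$, so that Theorem 3 applies. Here $\ell_n=\log(e+t^{(2s+d)/(s+1)})$, and

$$
\frac{\delta+h_*^s}{h_0^s}=\frac{\delta}{h_0^s}+\min\bigl\{(t^2/\ell_n)^{s/(2s+2)},\,(t')^{2s/(2s+d+2)}\bigr\}.
$$

This tends to infinity when $\delta/\delta_*\to\infty$.

For part (c), the bound on $\omega$ gives

$$
\omega\delta^2/n\le\delta^2h_0^{d+2}\le\max(\delta,h_0^s)^{(2s+d+2)/s}.
$$

The last term in (4) is therefore at most $\max(\delta,h_0^s)$. ∎

## References

1. B. Yüzbaşı and Z. Küçükarslan Yüzbaşı. Lorentz hyperbolic weighted regression: theory for fixed and estimated representations. arXiv:2609.22985, 2026.
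2. E. Mammen, C. Rothe and M. Schienle. Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* 40, 2012.
3. J. Wu, M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie. On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685, 2026.
4. M. Gjorgjevski, N. Keriven, S. Barthelmé and Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987, 2024.
5. P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
6. A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.
7. I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
8. I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.
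9. H. Du, Z. Liu, X. Li and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.
10. L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush and A. Gulin. CatBoost: unbiased boosting with categorical features. *NeurIPS*, 2018.
11. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981.
12. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
13. R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, 2019.
14. S. Butler, M. T. Hajiaghayi, R. D. Kleinberg and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics* 22, 2008.
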